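\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\iidsim}{\stackrel{\textnormal{iid}}{\sim}}

\title{A hold-out proof of the distribution-free confidence bounds\\
for blurred total variation distance}
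\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hore and Barber showed that the blurred total variation (TV) distance between
two arbitrary distributions can be bounded from above and from below with
finite-sample confidence. Their proof compares expectations by means of a ghost
sample, and then applies McDiarmid's inequality to two statistics. We give a
shorter proof that rests on convexity and Hoeffding's lemma. Both bounds come
from one fact: an empirical distribution is unlikely to be much closer to a fixed
target than its population is. For the lower bound, each half of a sample serves
as the target for the other half. The proof keeps the full generality of the
theorem and reduces the constant in the lower bound from $3$ to $\sqrt2$. It also
yields the bandwidth-adaptive bounds, again with smaller constants.
\end{abstract}

\noindent\textbf{Keywords:} Blurred TV distance, distribution-free inference,
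sample splitting, maximal discrepancy, Hoeffding's lemma.

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n\iidsim P$ and $Y_1,\dots,Y_m\iidsim Q$ be independent samples
from unknown Borel distributions on $\R^d$. To certify that $P$ and $Q$ are close
in some distance, one needs an upper confidence bound on that distance. To
certify that they are far apart, one needs a lower bound. We are interested in
bounds whose coverage requires nothing of $P$ and $Q$.

\begin{definition}[Distribution-free confidence bounds]
Let $D$ be a distance between distributions. Statistics $\hat U$ and $\hat L$ are,
respectively, a distribution-free upper confidence bound (DF-UCB) and lower
confidence bound (DF-LCB) for $D$ at level $1-\alpha$ if, whatever $P,Q,n,m$ may be,
\[
\PP{D(P,Q)>\hat U}\le\alpha,\qquad \PP{D(P,Q)<\hat L}\le\alpha .
\]
\end{definition}

\citet{HB} proved that every DF-UCB for the TV distance $\dtv$ is trivial on
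continuous distributions. Their main result, Theorem~3.1 of that paper, is that
useful bounds of both kinds exist once the distributions have been blurred. The
purpose of this note is to give a simpler proof of that theorem.

\subsection{The blurred total variation distance}

Throughout, $d\ge1$ is any dimension, $\psi$ is any probability density on
$\R^d$, $h>0$ is any bandwidth, and $\psi_h(u)=h^{-d}\psi(u/h)$.

\begin{definition}[Blurred TV]
For distributions $P,R$ on $\R^d$, set $\dtv^h(P,R):=\dtv(P\ast\psi_h,R\ast\psi_h)$.
\end{definition}

Symmetry and the triangle inequality are inherited from $\dtv$. For a Borel set
$A$, put $f_A(x):=\int_A\psi_h(z-x)\,\mathsf{d}z\in[0,1]$. Writing
$Pf=\int f\,\mathsf{d}P$, we have $(P\ast\psi_h)(A)=Pf_A$, and so
\begin{equation}\label{eq:max}
\dtv^h(P,R)=\max_A\,\{Pf_A-Rf_A\}.
\end{equation}
The maximum is attained at the set where the density of $P\ast\psi_h$ exceeds that
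of $R\ast\psi_h$. We call the corresponding $f_A$ the \emph{witness} for $(P,R)$.
As a maximum of affine functions, $\dtv^h$ is convex in each argument.

\paragraph{Prior work on split-sample bounds.}
The lower bound of \citet{HB} corrects the empirical distance by subtracting the
distance between the two halves of each sample. Their proof has two stages. The
first compares $\dtv^h(P,Q)$ with the expectations of two statistics, using
Jensen's inequality, a ghost sample and exchangeability (their Proposition~2.4 and
Lemma~B.3). The second bounds the effect of each observation on each statistic,
sums the squares of these effects, and applies the inequality of
\citet{McDiarmid} (their Appendix~C.1). The closest earlier result is the maximal
discrepancy bound of \citet{BBL}, whose proof has the same two stages; see
\citet[Section~23.6.2]{Younes} for a recent account.

The tools used below are also old. Bounding an empirical maximum from below by its
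value at the population maximizer is a routine step in learning theory. Maximizing
sets in \eqref{eq:max} are the Scheff\'e sets of density estimation \citep{DL}.
Choosing a witness on one part of the data and evaluating it on another is the
basis of many two-sample procedures \citep{Michel,Kubler}. Handling an average of
dependent sample means by convexity of the exponential is due to
\citet[Section~5]{Hoeffding}, and \citet{BKL} used convexity in this way to pass
from hold-out estimates to cross-validation. The step that is new, to our
knowledge, is inequality~\eqref{eq:cross}. It shows that these tools apply to the
maximal discrepancy statistic as it stands, although that statistic holds out no
data.

\subsection{Our contributions}
\begin{itemize}
\item We prove both halves of \citet[Theorem~3.1]{HB}, for every dimension,
kernel, bandwidth, confidence level and pair of sample sizes, from a single
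hold-out inequality. There is no ghost sample, no comparison of expectations and
no bounded-differences calculation. McDiarmid's inequality, which is a martingale
argument built on Hoeffding's lemma, is replaced by the lemma itself.
\item The proof gives a sharper lower bound, with $\sqrt2$ in place of $3$.
\item Exchanging Hoeffding's lemma for Bernstein's gives the bandwidth-adaptive
bounds of \citet[Theorem~3.4]{HB}, without the inequalities of \citet{Maurer19}
and \citet{Peel} on which the original proof relies.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:prop} states the hold-out inequality and its consequence for a
split sample. Section~\ref{sec:bounds} states the confidence bounds, and
Section~\ref{sec:discussion} comments on the scope of the method. The appendix
contains the proofs. The whole proof of the main theorem is in
Appendices~\ref{app:prop} and~\ref{app:main}.

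\section{Properties of the empirical blurred TV}\label{sec:prop}

\subsection{Distance to a fixed target}
Let $\Ph_k$ be the empirical distribution of $k\ge1$ independent draws from $P$.
For a target distribution $R$, the quantity
\[
\Gamma_P(\Ph_k,R):=\dtv^h(P,R)-\dtv^h(\Ph_k,R)
\]
measures how much closer the sample is to $R$ than the population is. Its upper
tail obeys the same bound as that of a mean of $k$ bounded variables.

\begin{proposition}[Hold-out inequality]\label{prop:holdout}
For all fixed distributions $P,R$ and all $\lambda\ge0$,
\[
\EE{e^{\lambda\Gamma_P(\Ph_k,R)}}\le \exp\left(\frac{\lambda^2}{8k}\right).
\]
\end{proposition}

The right side does not involve $R$. We may therefore take $R$ to be the empirical
distribution of an independent sample, by conditioning on that
sample.\footnote{Each distance in this note is the integral over $z\in\R^d$ of a
Borel function of $z$ and the data, so it is a Borel function of the data.
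Conditioning is then just Tonelli's theorem. No measurable choice of witness is
needed, since the statement of Proposition~\ref{prop:holdout} does not mention one.}

\subsection{Distance between the two halves of a sample}
For $n\ge2$, let $\Ph^{(1)}$ be the empirical distribution of the first
$n_1=\lfloor n/2\rfloor$ points $X_i$, and let $\Ph^{(2)}$ be that of the remaining
$n_2=\lceil n/2\rceil$. The next result says that the unknown error of $\Ph_n$
rarely exceeds the observable distance between the halves by much.

\begin{proposition}\label{prop:split}
Let $T_P:=\dtv^h(P,\Ph_n)-\dtv^h(\Ph^{(1)},\Ph^{(2)})$. For every realization of
the sample,
\begin{equation}\label{eq:cross}
T_P\le\frac{n_1}{n}\,\Gamma_P(\Ph^{(2)},\Ph^{(1)})
      +\frac{n_2}{n}\,\Gamma_P(\Ph^{(1)},\Ph^{(2)}).
\end{equation}
Consequently, $\EE{e^{\lambda T_P}}\le\exp\bigl(\lambda^2/(8\lfloor n/2\rfloor)\bigr)$
for all $\lambda\ge0$.
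\end{proposition}

The right side of \eqref{eq:cross} is a two-fold cross-validation average: in each
term, one half is the target and the other is held out. We define
$\Qh_m,\Qh^{(1)},\Qh^{(2)},\Gamma_Q$ and $T_Q$ from $Q$ and the $Y_j$ in the same way.

\section{DF-UCB and DF-LCB for blurred TV}\label{sec:bounds}

For integers $k,\ell\ge1$, write
\[
\epsilon_{k,\ell,\alpha}:=\sqrt{\frac{\log(1/\alpha)}{2}\Bigl(\frac1k+\frac1\ell\Bigr)},
\]
and, for $n,m\ge2$, denote the corrected empirical distance by
\[
G:=\dtv^h(\Ph_n,\Qh_m)-\dtv^h(\Ph^{(1)},\Ph^{(2)})-\dtv^h(\Qh^{(1)},\Qh^{(2)}).
\]

\begin{theorem}\label{thm:main}
For all $n,m\ge1$ and $\alpha\in(0,1)$, the statistics
\[
\hat U_\alpha:=\dtv^h(\Ph_n,\Qh_m)+\epsilon_{n,m,\alpha},\qquad
\hat L_\alpha:=\max\bigl\{G-\epsilon_{\lfloor n/2\rfloor,\lfloor m/2\rfloor,\alpha},\,0\bigr\}
\]
are a DF-UCB and a DF-LCB for $\dtv^h$, each at level $1-\alpha$. When
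$n\wedge m=1$, we set $\hat L_\alpha:=0$.
\end{theorem}

This contains \citet[Theorem~3.1]{HB}. The upper bound is identical to theirs.
Their lower bound subtracts $3\,\epsilon_{n-1,m-1,\alpha}$ from the same statistic
$G$, whereas $\lfloor n/2\rfloor\ge(n-1)/2$ gives
\[
\epsilon_{\lfloor n/2\rfloor,\lfloor m/2\rfloor,\alpha}\le\sqrt2\,\epsilon_{n-1,m-1,\alpha}.
\]
Their Monte Carlo and uniform-in-$h$ bounds (Theorems~3.2 and~3.3 there) use the
fixed-bandwidth theorem only through its statement, so the constant $3$ becomes
$\sqrt2$ in those results too.

\subsection{Bandwidth-adaptive confidence bounds}
For large $h$ the witnesses vary little, and a smaller margin is possible. Put
$\omega(x,x'):=\dtv^h(\delta_x,\delta_{x'})$. For $n,m\ge2$, the variance proxy of
\citet{HB} is $\hat\Sigma:=U_X/n+U_Y/m$, where
\[
U_X:=\binom n2^{-1}\sum_{i<j}\omega(X_i,X_j)^2,\qquad
U_Y:=\binom m2^{-1}\sum_{i<j}\omega(Y_i,Y_j)^2 .
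\]

\begin{theorem}\label{thm:adaptive}
For $n,m\ge2$ and $\alpha\in(0,1)$, let
\[
t:=\log(2/\alpha),\qquad M:=\sqrt{t\hat\Sigma}+\frac{3t}{n\wedge m}.
\]
Then $\dtv^h(\Ph_n,\Qh_m)+M$ and $G-2M$ are a DF-UCB and a DF-LCB for $\dtv^h$,
each at level $1-\alpha$.
\end{theorem}

The corresponding margins in the extended version of \citet[Theorem~3.4]{HB} are
$M'$ and $6M'$, where
\[
M'=\sqrt{2t\hat\Sigma}+\frac{2t/3+2\sqrt{10\,t\log(16/\alpha)}}{n\wedge m}\ge M.
\]

\section{Discussion}\label{sec:discussion}
Coverage requires control of only one tail of each statistic. That tail can be
controlled by sample means of witnesses chosen independently of the points being
averaged, which is why no concentration inequality for nonlinear functions is
needed. McDiarmid's inequality does give something that this argument does not,
namely two-sided concentration of the empirical distance about its own mean. We do
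not claim that the constant $\sqrt2$ is optimal. It is the price of holding out
half of the data, and it would be interesting to know whether it can be lowered
to~$1$.

\appendix

\section{Proofs of results from Section~\ref{sec:prop}}\label{app:prop}

We use Hoeffding's lemma \citep{Hoeffding}: if a random variable $W\in[0,1]$ has
mean $\mu$, then $\EE{e^{s(\mu-W)}}\le e^{s^2/8}$ for every real $s$.

\subsection{Proof of Proposition~\ref{prop:holdout}: the hold-out inequality}
Let $f$ be the witness for $(P,R)$, which is not random. By \eqref{eq:max}, we have
$\dtv^h(P,R)=Pf-Rf$ and $\dtv^h(\Ph_k,R)\ge\Ph_kf-Rf$. Subtracting,
\begin{equation}\label{eq:linear}
\Gamma_P(\Ph_k,R)\le\frac1k\sum_{i=1}^k\bigl(Pf-f(X_i)\bigr).
\end{equation}
The $f(X_i)$ are independent, lie in $[0,1]$ and have mean $Pf$. Hoeffding's lemma
with $s=\lambda/k$ gives
$\EE{e^{\lambda\Gamma_P(\Ph_k,R)}}\le\bigl(e^{\lambda^2/(8k^2)}\bigr)^k
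=e^{\lambda^2/(8k)}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:split}: each half as a target for the other}
\label{app:split}
Since $\Ph_n=\frac{n_1}{n}\Ph^{(1)}+\frac{n_2}{n}\Ph^{(2)}$, convexity of $\dtv^h$ gives
\[
\dtv^h(P,\Ph_n)\le\frac{n_1}{n}\,\dtv^h(P,\Ph^{(1)})+\frac{n_2}{n}\,\dtv^h(P,\Ph^{(2)}).
\]
Subtracting $\dtv^h(\Ph^{(1)},\Ph^{(2)})$ from both sides yields \eqref{eq:cross}.
Now use convexity of the exponential, and apply Proposition~\ref{prop:holdout} to
each term conditionally on its target:
\[
\EE{e^{\lambda T_P}}
\le\frac{n_1}{n}\,\EE{e^{\lambda\Gamma_P(\Ph^{(2)},\Ph^{(1)})}}
  +\frac{n_2}{n}\,\EE{e^{\lambda\Gamma_P(\Ph^{(1)},\Ph^{(2)})}}
\le e^{\lambda^2/(8n_1)},
\]
because the halves are independent and each has at least $n_1$ points.
\hfill$\square$

\section{Proofs of results from Section~\ref{sec:bounds}}

Write $Z_U:=\dtv^h(P,Q)-\dtv^h(\Ph_n,\Qh_m)$ and $Z_L:=G-\dtv^h(P,Q)$ for the two
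errors that must be bounded from above.

\subsection{Proof of Theorem~\ref{thm:main}: confidence bounds at a fixed bandwidth}
\label{app:main}
By Markov's inequality at $\lambda=4\epsilon_{k,\ell,\alpha}/(1/k+1/\ell)$, for any
random variable $Z$,
\begin{equation}\label{eq:chernoff}
\EE{e^{\lambda Z}}\le e^{\lambda^2/(8k)}\,e^{\lambda^2/(8\ell)}
\ \text{ for all }\lambda\ge0
\quad\Longrightarrow\quad
\PP{Z>\epsilon_{k,\ell,\alpha}}\le\alpha .
\end{equation}

\paragraph{The upper bound.}
Adding and subtracting $\dtv^h(\Ph_n,Q)$ gives
\begin{equation}\label{eq:ZU}
Z_U=\Gamma_P(\Ph_n,Q)+\Gamma_Q(\Qh_m,\Ph_n).
\end{equation}
Apply Proposition~\ref{prop:holdout} to the second term conditionally on the $X_i$,
and then to the first term. This verifies the hypothesis of \eqref{eq:chernoff} for
$Z_U$ with $(k,\ell)=(n,m)$, so $\hat U_\alpha$ is a DF-UCB.

\paragraph{The lower bound.}
Zero is always a valid lower bound, so we may assume $n,m\ge2$ and ignore the
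maximum with $0$. The triangle inequality
$\dtv^h(\Ph_n,\Qh_m)\le\dtv^h(P,\Ph_n)+\dtv^h(P,Q)+\dtv^h(Q,\Qh_m)$ gives
\begin{equation}\label{eq:ZL}
Z_L\le T_P+T_Q .
\end{equation}
The two terms are independent. Proposition~\ref{prop:split} therefore verifies the
hypothesis of \eqref{eq:chernoff} for $Z_L$ with
$(k,\ell)=(\lfloor n/2\rfloor,\lfloor m/2\rfloor)$, so $\hat L_\alpha$ is a DF-LCB.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:adaptive}: bandwidth-adaptive confidence bounds}
Let $v_P:=\EE{\omega(X_1,X_2)^2}$, $v_Q:=\EE{\omega(Y_1,Y_2)^2}$,
$\Sigma:=v_P/n+v_Q/m$ and $N:=n\wedge m$. Note that $\lfloor n/2\rfloor\ge n/3$ for
$n\ge2$, and likewise for $m$. For $v,c\ge0$, say that $Z$ has \emph{type} $(v,c)$ if
\[
\log\EE{e^{\lambda Z}}\le\frac{v\lambda^2}{2(1-c\lambda)}
\qquad\text{whenever $\lambda\ge0$ and $c\lambda<1$}.
\]
In place of \eqref{eq:chernoff}, we use the standard Chernoff bound for such a
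variable \citep[Section~2.4]{BLM}:
\begin{equation}\label{eq:subgamma}
\PP{Z>\sqrt{2vt}+ct}\le e^{-t}=\alpha/2 .
\end{equation}

\paragraph{Bounds in terms of $\Sigma$.}
By \eqref{eq:max}, every witness $f$ satisfies $|f(x)-f(x')|\le\omega(x,x')$. Hence
$V:=Pf-f(X_1)$ is centered, $|V|\le1$, and
$\Var(V)=\frac12\EE{(f(X_1)-f(X_2))^2}\le v_P/2$. Since $j!\ge2\cdot3^{j-2}$ for
$j\ge2$, we obtain Bernstein's bound
\[
\EE{e^{sV}}\le1+\frac{v_P}{2}\sum_{j\ge2}\frac{s^j}{j!}
\le\exp\left(\frac{v_Ps^2}{4(1-s/3)}\right),\qquad 0\le s<3 .
\]
By \eqref{eq:linear}, $\Gamma_P(\Ph_k,R)$ thus has type
$\bigl(\frac{v_P}{2k},\frac1{3k}\bigr)$ for every fixed $R$. By \eqref{eq:cross} and
the convexity argument of Appendix~\ref{app:split}, $T_P$ has type
$\bigl(\frac{3v_P}{2n},\frac1n\bigr)$. The same statements hold for $Q$. Using
\eqref{eq:ZU} and \eqref{eq:ZL} as before, we find that $Z_U$ has type
$\bigl(\frac\Sigma2,\frac1{3N}\bigr)$ and $Z_L$ has type
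$\bigl(\frac{3\Sigma}2,\frac1N\bigr)$. By \eqref{eq:subgamma}, each of
\begin{equation}\label{eq:oracle}
Z_U\le\sqrt{t\Sigma}+\frac{t}{3N},\qquad Z_L\le\sqrt{3t\Sigma}+\frac tN
\end{equation}
holds with probability at least $1-\alpha/2$.

\paragraph{Replacing $\Sigma$ by $\hat\Sigma$.}
Let $W\in[0,1]$ have mean $\mu$, and let $s\ge0$. As in \citet{Maurer03}, the
inequalities $e^{-sW}\le1-sW+s^2W^2/2$ and $W^2\le W$ give
$\EE{e^{s(\mu-W)}}\le e^{s^2\mu/2}$. As in \citet[Section~5]{Hoeffding}, $U_X$ is the
average, over all permutations $\pi$ of $\{1,\dots,n\}$, of
\[
\frac1{n_1}\sum_{j=1}^{n_1}\omega\bigl(X_{\pi(2j-1)},X_{\pi(2j)}\bigr)^2 .
\]
Each of these is a mean of $n_1$ independent $[0,1]$-valued variables with
expectation $v_P$. By convexity of the exponential, for $\lambda\ge0$,
\[
\log\EE{e^{\lambda(v_P-U_X)/n}}\le\frac{\lambda^2v_P}{2n^2n_1}
\le\frac{3\lambda^2}{2N^2}\cdot\frac{v_P}{n}.
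\]
The analogous bound holds for $U_Y$, which is independent of $U_X$, so
$\Sigma-\hat\Sigma$ has type $(3\Sigma/N^2,0)$. By \eqref{eq:subgamma}, with
probability at least $1-\alpha/2$ we have $\Sigma\le\hat\Sigma+\sqrt{6t\Sigma}/N$.
For nonnegative numbers, $x^2\le a^2+bx$ implies $x\le a+b$, so on this event
\[
\sqrt\Sigma\le\sqrt{\hat\Sigma}+\frac{\sqrt{6t}}{N}.
\]
A union bound with \eqref{eq:oracle} shows that each of
\[
Z_U\le\sqrt{t\hat\Sigma}+\Bigl(\sqrt6+\frac13\Bigr)\frac tN\le M,
\qquad
Z_L\le\sqrt{3t\hat\Sigma}+\bigl(\sqrt{18}+1\bigr)\frac tN\le2M
\]
holds with probability at least $1-\alpha$. \hfill$\square$

\end{document}
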